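# One-sided Matrix Completion at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sided matrix completion, we see $k$ random entries in each row of an $m\times d$ matrix $X$ of rank $r$, and we estimate $X^TX/m$. For $k=2$ and entries bounded by one, Cao, Liang and Valiant (2023) obtained mean squared error $O(rd\log d/m)$. We give a polynomial-time estimator whose error is
$$O\Big(\min\Big\{\frac{rd}{mk^2},\ \sqrt{\frac{d}{mk^2}}\Big\}\Big)$$
for all $2\le k\le d\le m$. The bound has no logarithmic factor and stays informative at full rank. For $k=2$, we prove that it is minimax optimal whenever the rank exceeds an absolute constant. For larger $k$, we prove optimality in explicit ranges on both sides of $k=r$. We also show that order $r^2d/k^2$ rows are necessary and sufficient to recover the rowspace of a matrix with Gaussian factors when $k\le r\ll d$. This confirms the quadratic dependence on rank that Cao et al. conjectured.

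## 1 Introduction

Many data sets have a very large number of rows and only a handful of measurements in each. Examples include ratings from occasional users and low-coverage genome sequencing. Once the number of measurements per row falls below the rank, the missing entries cannot be filled in. Cao et al. (2023) showed that the relationships between the columns can still be learned: two random entries per row suffice to estimate $\Theta^*=X^TX/m$, provided that $m\gtrsim rd\log d$. They asked for an extension to $k$ entries per row, and their experiments suggested that rowspace recovery needs a number of rows quadratic in $r$. How many rows does the problem really require?

We answer this question up to constant factors for two observations per row, and in broad ranges for $k$ observations. The answer depends on the sample through
$$N=\frac{mk^2}{d},$$
which is, up to a constant, the expected number of observed pairs of entries that involve a given column. We achieve squared error $\min\{r/N,N^{-1/2}\}$ per entry, assuming only that $X$ is bounded and has rank at most $r$.

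Two obstacles stand in the way of this rate. First, when observations are scarce, a few columns are sampled unusually often and inflate the operator norm of the noise. We show that these columns are harmless to an estimator with bounded entries, and we control the others by counting walks. Second, the roughly $k^2$ products from one row are built from only $k$ entries. This dependence adds an error of order $d/(mk)$ to the natural unbiased estimate, which exceeds our target when $k\gg r$. We remove it by first subtracting a rough estimate of $X$.

The lower bounds have a different obstacle: the observations are noiseless. A hard instance must create its own noise while remaining bounded and exactly low rank. We construct such an instance.

The closest later results are those of Zhang et al. (2026) and Stephan and Zhu (2024). The former treat more than two observations under a mixture model, with a factor $r^5\log d$ in the sample size. The latter avoid logarithms in singular vector estimation when the rank is $d^{o(1)}$. Section 5 gives a fuller comparison.

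## 2 Main Result

**Notation:** We write $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the entrywise maximum, Frobenius and nuclear norms, and $e_i$ for standard basis vectors. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only universal constants. Throughout, $2\le k\le d\le m$, and
$$n=mk/d,\qquad N=nk.$$
Thus $n\ge k$ is the expected number of observations in a column.

Let $X\in\mathbb R^{m\times d}$ be fixed, with rank at most $r$ and $\|X\|_{\max}^2\le\alpha$. Independently for each row $t$, we observe the entries in a uniformly random $k$-subset $S_t\subseteq[d]$. The target is $\Theta^*=X^TX/m$.

We first convert $S_t$ into $k$ *draws* $j(t,1),\dots,j(t,k)\in S_t$. Order $S_t$ randomly. When $s$ distinct values have been drawn, repeat a uniformly chosen one with probability $s/d$, and otherwise take the next unused element of $S_t$. The resulting draws are i.i.d. uniform on $[d]$.

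Put $h=\max\{1,\lfloor k/3\rfloor\}\ge k/5$. Choose disjoint batches $B_1,B_2\subseteq[k]$ of size $h$, and a third such batch $B_0$ if $k\ge3$. Define
$$\mathcal S_b(A)=\frac dh\sum_{t=1}^m\sum_{a\in B_b}A_{t,j(t,a)}\,e_te_{j(t,a)}^T,\qquad 
\mathcal P_{\lambda,\tau}(Y)=\operatorname*{argmin}_{\|A\|_{\max}\le\tau}\ \tfrac12\|A-Y\|_F^2+\lambda\|A\|_{\rm nuc}.$$
Note that $\mathbb E\,\mathcal S_b(A)=A$. For a sufficiently large universal constant $C_*$, the estimator has three steps.

1. **Pilot.** Set $\hat X=\mathcal P_{\lambda_0,\sqrt\alpha}(\mathcal S_0(X))$ with $\lambda_0=C_*\sqrt{\alpha md/k}$. If $k=2$, set $\hat X=0$.
2. **Debias.** Set $Y_b=\hat X+\mathcal S_b(X-\hat X)$ for $b=1,2$.
3. **Denoise.** Compute $\mathcal P_{\lambda,\alpha}(Y_1^TY_2/m)$ with $\lambda=C_*\alpha d/\sqrt N$. Let $\hat\Theta$ be its Frobenius projection onto the symmetric positive semidefinite matrices.

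Both programs are convex, and neither uses $r$.

**Theorem 2.1 (Main result).** *For every such $X$,*
$$\frac1{d^2}\,\mathbb E\|\hat\Theta-\Theta^*\|_F^2\lesssim\alpha^2\min\Big\{\frac{rd}{mk^2},\sqrt{\frac d{mk^2}}\Big\}.$$
*Moreover, for each $\delta>0$, with probability at least $1-2e^{-\delta}$,*
$$\frac1{d^2}\|\hat\Theta-\Theta^*\|_F^2\lesssim\alpha^2\Big(\min\Big\{\frac{rd}{mk^2},\sqrt{\frac d{mk^2}}\Big\}+\frac\delta m\Big).$$

The improvement carries over to both recovery problems studied by Cao et al.

**Corollary 2.2 (Rowspace and column factor recovery).** *Suppose $\Theta^*=Q\Lambda Q^T$ has rank $r$ and smallest nonzero eigenvalue $\sigma_r$. Let $\hat Q,\hat\Lambda$ contain the top $r$ eigenvectors and eigenvalues of $\hat\Theta$. With probability at least $1-2e^{-\delta}$,*
$$\min_R\|\hat QR-Q\|_F^2\lesssim\Big(\frac{d\alpha}{\sigma_r}\Big)^2\frac{rd/k^2+\delta}{m},\qquad
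\min_R\frac1d\|\hat Q\hat\Lambda^{1/2}R-Q\Lambda^{1/2}\|_F^2\lesssim\alpha\sqrt{\frac{r(rd/k^2+\delta)}m},$$
*where $R$ ranges over orthogonal $r\times r$ matrices.*

To state the converse, let
$$\mathfrak M=\inf_{\hat\Theta}\sup_X\frac1{d^2}\mathbb E\|\hat\Theta-\Theta^*\|_F^2,$$
where the infimum is over all estimators and the supremum is over matrices of rank at most $r$ with $\|X\|_{\max}^2\le\alpha$.

**Theorem 2.3 (Optimality).** *There is a universal integer $C_0$ with the following property. Suppose that $C_0k\le d\le m$ and $C_0\le r\le d$, and that one of these conditions holds:*

- *(a) $k=2$ and $r^2\le N$;*
- *(b) $16k\le r$ and $r^2\log m\le N$;*
- *(c) $C_0\log m\le r\le16k$.*

*Then $\mathfrak M\asymp\alpha^2rd/(mk^2)$. Furthermore, for $k=2$ and all $2C_0\le r\le d\le m$,*
$$\mathfrak M\asymp\alpha^2\min\Big\{\frac{rd}m,\sqrt{\frac dm}\Big\}.$$

Our last result concerns the model in which Cao et al. observed the $r^2$ law. For $\hat Q\in\mathbb R^{d\times r}$ with orthonormal columns, put $\operatorname{err}(\hat Q)=\frac1r\min_R\|\hat QR-Q\|_F^2$. This number lies in $[0,2]$.

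**Theorem 2.4 (Gaussian factors).** *Let $X=UV^T/\sqrt r$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{d\times r}$ have i.i.d. standard Gaussian entries and $k\le r\le d/16$. Every estimator satisfies*
$$\mathbb E\operatorname{err}(\hat Q)\ge2-C\sqrt{\frac rd+\frac{mk^2}{r^2d}},$$
*and a polynomial-time estimator satisfies*
$$\mathbb E\operatorname{err}(\hat Q)\lesssim\Big(\frac{r^2d}{mk^2}\Big)^{1/4}+e^{-d/32}.$$

### 2.1 Interpreting the bounds

- **Two observations.** The bound of Cao et al. is $\alpha^2rd(\log d+\delta)/m$. Under the same assumptions, ours is at most a constant times $\alpha^2(rd+\delta)/m$. The logarithm disappears, and a failure probability of $2e^{-rd}$ costs only a constant factor.
- **More observations.** The fast rate improves by a factor of $k^2$, including when $k$ exceeds the rank.
- **Large rank.** For any bounded matrix, $O(d/\epsilon^2)$ rows with two entries each give mean squared error $\epsilon\alpha^2$. More generally, let $\mu=d\alpha/\|\Theta^*\|_F$. A small constant relative error is reached once $m\gtrsim\mu^2\min\{r,\mu^2\}\,d/k^2$. The earlier requirement for $k=2$ was $m\gtrsim\mu^2rd\log d$.
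- **Gaussian factors.** Let $k\le r\ll d$. The rowspace error tends to zero when $m\gg r^2d/k^2$. When $m\ll r^2d/k^2$, it tends to its largest possible value for every estimator.

## 3 Warmup: Gaussian factors

We begin by proving the lower bound in Theorem 2.4, since it explains the scaling. A subspace has about $rd$ degrees of freedom, and we will see that each row supplies only $O(k^2/r)$ nats of information.

Given $V$ and $S_t=S$, the observed part of row $t$ has law $\mathcal N(0,G)$ with $G=V_SV_S^T/r$. We compare it to $\mathcal N(0,I_k)$. We have $\mathbb E\operatorname{tr}G=k$, and by Gram–Schmidt, $\det G$ is a product of variables $\chi^2_{r-i}/r$ for $0\le i<k$. Since $\mathbb E\log\chi^2_\nu\ge\log\nu-2/\nu$,
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,G)\,\|\,\mathcal N(0,I_k)\big)=-\tfrac12\mathbb E\log\det G\le\frac12\sum_{i=0}^{k-1}\Big(\log\frac r{r-i}+\frac2{r-i}\Big)\lesssim\frac{k^2}r.$$
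For the last step, each term is $O(k/r)$ if $k\le r/2$, and the whole sum is at most $3r$ otherwise.

Let $\mathbb P$ be the joint law of $V$ and the data. Let $\mathbb P_0$ be the law in which the observed values are replaced by independent standard Gaussians. Summing over rows gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\lesssim mk^2/r$.

Put $F=\|\hat Q^TQ\|_F^2$, where $Q$ is an orthonormal basis of the column span of $V$. Under $\mathbb P_0$, this span is uniform and independent of $\hat Q$, so $\mathbb E_0F=r^2/d$. The function $\sqrt F$ is 1-Lipschitz in $Q$. Concentration on the special orthogonal group (Meckes, 2019, Theorem 5.17) gives $\mathbb P_0(\sqrt F\ge r/\sqrt d+x)\le e^{-cdx^2}$, and hence $\log\mathbb E_0e^{c'dF}\lesssim r^2$. By the variational formula for relative entropy,
$$c'd\,\mathbb EF\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^{c'dF}\lesssim mk^2/r+r^2.$$
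Finally, $\operatorname{err}(\hat Q)=2-\frac2r\|\hat Q^TQ\|_{\rm nuc}\ge2-2\sqrt{F/r}$. Jensen's inequality completes the proof. ∎

## 4 Proof sketch

### 4.1 Outline

Take $\alpha=1$ and write $Y_b=X+Z_b$. Given the pilot, $Z_1$ and $Z_2$ are independent and centered. The noise entering the last step is
$$\frac1m(X^TZ_2+Z_1^TX)+\frac1mZ_1^TZ_2.$$
Call a column *heavy* if it is drawn more than $4n$ times. After symmetrization, we split the noise into three pieces and measure each in a different norm.

- The linear term has mean square per entry $O\big(n^{-1}\|X-\hat X\|_F^2/(md)\big)$. The pilot makes this $O(n^{-1}\min\{1,r/k\})$.
- The part of the quadratic term that touches a heavy column has mean absolute entry $O(1/N)$.
- The rest of the quadratic term has operator norm $O(d/\sqrt N)$.

Section A.5 shows that the constrained nuclear norm program tolerates all three kinds of noise at once. The algorithm therefore never needs to identify the heavy columns.

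### 4.2 Operator norm bound

The trace moments of the third piece count closed walks in the bipartite graph of observations. These walks never leave a row by the edge through which they entered. We split each walk into a core, which contains its cycles, and excursions into trees. In a tree, a step away from the core has at most $4n$ choices at a column and $k$ choices at a row. Each step of the first kind forces one of the second, so the cost per outward step is $O(\sqrt{nk})$. Cores with many cycles are unlikely to occur. Section A.4 makes this count precise.

### 4.3 Lower bound

We hide a sign vector of length about $r$ in the correlations between each *target* column and a family of *anchor* columns. To mask these correlations, we add a bounded low-rank matrix to the targets. Its column factors have $\ell_1$ norm at most one, but small collections of them are quantitatively independent. A shift in one observed entry can then be absorbed by a comparably small shift in the hidden row factor. Assouad's method finishes the argument (Sections A.7 and A.8).

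## 5 Related Work

**One-sided completion.** The problem, and the approach of estimating $X^TX$ from within-row products with a nuclear norm penalty, are due to Cao et al. (2023). Zhang et al. (2026) consider Bernoulli sampling at rate $k/d$, with each row drawn from $r$ fixed incoherent vectors. They show that all local minima of a nonconvex objective are $\epsilon$-accurate once $m\gtrsim dr^5\log d/(k^2\epsilon^2)$, suppressing coherence and condition number factors. Their normalization and algorithm differ from ours, but the $k^{-2}$ scaling already appears there. Our bound applies to arbitrary bounded rows and comes with matching lower bounds.

**Subspace and covariance estimation.** Lounici (2014) and Gonen et al. (2016) treat partially observed i.i.d. vectors without incoherence, where the sample size is quadratic in $d/k$. Montanari and Sun (2018) and Cai et al. (2021) analyze spectral methods for unbalanced incoherent matrices, with logarithmic losses. Cai et al. also prove a rank-one lower bound at sampling rate $1/\sqrt{md}$. Stephan and Zhu (2024) obtain weak recovery and consistency without logarithms, using a non-backtracking operator on paths of length two. Their bounds concern delocalized singular vectors and are effective when $r$ and $N$ are $d^{o(1)}$. Our walks are built from the same paths, but they occur only in the analysis, and we need neither restriction.

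**Matrix completion.** Our denoising step is the estimator of Koltchinskii et al. (2011), with an entrywise constraint as in Negahban and Wainwright (2012). Rank-free square-root rates go back to Srebro and Shraibman (2005). Debiasing a pilot on fresh samples is standard; see Xia and Yuan (2021). For ordinary completion, logarithms have been removed by trimming (Keshavan et al., 2010) and, given polylogarithmically many samples per dimension, by sharp matrix concentration (Liu and Weng, 2024). Those results concern independently sampled entries, whereas our products are dependent within each row.

**Sparse random matrices.** We borrow the removal of high-degree vertices from Feige and Ofek (2005). That entrywise constraints can make this removal unnecessary in the algorithm is familiar from Guédon and Vershynin (2016). Our walk count follows the method of Füredi and Komlós (1981), organized by the number of cycles as in Bordenave (2020).

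## 6 Conclusion and Future Directions

We have determined the minimax rate for two observations per row at every rank above a constant, and extended the upper bound to all $k$. Our lower bounds leave some cases open. These include very small ranks, $k$ comparable to $d$, the range $r\lesssim\min\{k,\log m\}$, and growing $k\le r/16$ with $N<r^2\log m$. We also do not know whether the original estimator of Cao et al. attains our rate. Our results are theoretical, and a practical version would benefit from explicit constants and from avoiding sample splitting.

## A Proofs

### A.1 Notation and standard tools

We write $\|A\|_1=\sum_{ij}|A_{ij}|$, and $\|A\|_{(p)}$ for the $\ell_p$ norm of the singular values of $A$. The variables $\varepsilon$ are independent uniform signs. We use three standard facts.

**Symmetrization.** If $\Phi$ is convex and the $A_i$ are independent bounded random matrices, then $\mathbb E\Phi(\sum_i(A_i-\mathbb EA_i))\le\mathbb E\Phi(2\sum_i\varepsilon_iA_i)$.

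**Talagrand's inequality** (Massart, 2000). Let the $W_t$ be independent and centered, let $\mathcal T$ be compact and symmetric, and put $Z=\sup_{\Delta\in\mathcal T}\sum_t\langle W_t,\Delta\rangle$. Suppose that $|\langle W_t,\Delta\rangle|\le b$ and $\sum_t\mathbb E\langle W_t,\Delta\rangle^2\le v$ on $\mathcal T$. Then $Z\le2\mathbb EZ+C(\sqrt{v\delta}+b\delta)$ with probability at least $1-e^{-\delta}$.

**Davis–Kahan** (Yu et al., 2015, Theorem 2). Let $A$ be positive semidefinite of rank $r$, and let $\hat A$ be symmetric. Their top $r$ eigenvectors satisfy
$$\min_R\|\hat QR-Q\|_F^2\le8\|\hat A-A\|_F^2/\sigma_r(A)^2.\tag{1}$$

### A.2 Rowspace and column factor recovery

*Proof of Corollary 2.2.* The first claim follows from (1) and Theorem 2.1. For the second, apply Theorem 2.1 to the deterministic inequality
$$\min_R\|\hat Q\hat\Lambda^{1/2}R-Q\Lambda^{1/2}\|_F^2\le2\sqrt{2r}\,\|\hat\Theta-\Theta^*\|_F,$$
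which holds for positive semidefinite $\hat\Theta$ (Cao et al., 2023, Section A.4). ∎

### A.3 Recovery with Gaussian factors

*Proof of the upper bound in Theorem 2.4.* Put $T=(\sqrt N/r)^{1/8}$, and let $X'$ be $X$ with its entries clipped to $[-T,T]$. Run the estimator on the clipped observations with $\alpha=T^2$, and let $\hat Q$ contain the top $r$ eigenvectors of the output. Clipping can raise the rank, but the second rate in Theorem 2.1 does not depend on the rank.

Let $\Theta'=X'^TX'/m$. Given $V$, each entry of $\Theta'$ has variance at most $T^4/m\le T^4/\sqrt N$. Together with Theorem 2.1, this gives
$$\mathbb E\big\|\hat\Theta-\mathbb E[\Theta'\mid V]\big\|_F^2\lesssim T^4d^2/\sqrt N.$$

Put $\Sigma=VV^T/r$. By the Gaussian covariance identity,
$$\mathbb E[\Theta'_{ij}\mid V]=\Sigma_{ij}\int_0^1\mathbb P(|g_\tau|\le T,\ |g'_\tau|\le T)\,d\tau,$$
where $(g_\tau,g_\tau')$ is centered Gaussian with variances $\Sigma_{ii},\Sigma_{jj}$ and covariance $\tau\Sigma_{ij}$. By Chebyshev's inequality, this differs from $\Sigma_{ij}$ by at most $|\Sigma_{ij}|(\Sigma_{ii}+\Sigma_{jj})/T^2$. We have $\mathbb E\Sigma_{ii}^4\lesssim1$, and $\mathbb E\Sigma_{ij}^4\lesssim r^{-2}$ for $i\ne j$. Cauchy–Schwarz therefore yields
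$$\mathbb E\|\hat\Theta-\Sigma\|_F^2\lesssim\frac{T^4d^2}{\sqrt N}+\frac{d^2}{rT^4}\lesssim\frac{d^2}r\Big(\frac{r^2}N\Big)^{1/4}.$$

The smallest singular value of $V$ is at least $\sqrt d-\sqrt r-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $x=\sqrt d/4$ gives $\sigma_r(\Sigma)\ge d/(4r)$ outside an event of probability $e^{-d/32}$. The range of $\Sigma$ is almost surely the rowspace of $X$. Apply (1), and use $\operatorname{err}\le2$ on the exceptional event. ∎

### A.4 Operator norm bound

Fix $B\subseteq[k]$. Let $G$ be the bipartite multigraph on rows and columns in which edge $(t,a)$, for $a\in B$, joins row $t$ to column $j(t,a)$. A column is *heavy* if its degree exceeds $4n$, and *light* otherwise. An edge is heavy or light according to its column.

Given the column of an edge, the number of other edges at that column is binomial with mean at most $n$. A Chernoff bound gives
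$$\mathbb P\big((t,a)\text{ is heavy}\big)\le e^{(e-1)n-3n}\le e^{-n}\le n^{-2}\le1/N.\tag{2}$$

**Lemma A.1.** *Let $w_{tab}\in[-1,1]$ be functions of $G$ that vanish unless $a\neq b$ and both $(t,a)$ and $(t,b)$ are light. Put*
$$M=\sum_{t=1}^m\sum_{a,b\in B}w_{tab}\,\varepsilon_{ta}\varepsilon_{tb}\,e_{j(t,a)}e_{j(t,b)}^T.$$
*Then, for $q=\lceil\log d\rceil$, we have $\mathbb E\|M\|_{(2q)}^{2q}\le(C\sqrt N)^{2q}$.*

*Proof.* Expand $\operatorname{tr}(MM^T)^q$ and average over the signs. The result is at most the number of *admissible* walks in $G$. These are the closed walks of length $4q$ that

- start at a column and visit only light columns,
- use every edge an even number of times, and
- never leave a row by the edge on which they have just arrived.

**The core of a walk.** Take the multigraph traced by an admissible walk, rooted at its starting column. Repeatedly delete non-root vertices of degree one. Call the remaining rooted graph $K$ the *core*. The deleted edges form trees, each attached to $K$ at one vertex.

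Suppose that $K$ has $\ell\le2q$ edges, and put $g=\ell-|V(K)|+1$. If $g=0$, then $K$ is just the root. Otherwise $\sum_v(\deg v-2)=2g-2$, where the root contributes at least $-1$ and every other vertex contributes at least $0$. In both cases, all degrees in $K$ are at most $2g+1$.

**Walks with a given core.** Label each step as a core step, an outward tree step or an inward tree step. There are at most $3^{4q}$ label sequences. Given the labels and the past of the walk:

- a core step has at most $2g+1$ choices;
- an inward step is forced, because it reverses the latest outward step not yet reversed;
- an outward step has at most $4n$ choices from a column, and at most $k$ from a row.

Let $o$ be the number of outward steps. There are equally many inward steps and at least $2\ell$ core steps, so $o\le2q-\ell$.

An outward step from a column reaches a row outside $K$. The walk cannot return along the same edge, so its next step is also outward. Hence at most half of the outward steps start at columns. As $4n\ge k$, the outward steps have at most $(4nk)^{o/2}$ choices in total. The number of admissible walks with core $K$ is therefore at most
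$$3^{4q}(2g+1)^{4q}(2\sqrt N)^{2q-\ell}.\tag{3}$$

**Counting cores.** We can build $K$ from its root as follows. Start from a vertex already built, follow unused edges until first reaching a vertex already seen, and repeat. The path never gets stuck, since non-root vertices have degree at least two. Each round adds one more edge than it adds vertices, so there are $g$ rounds. Numbering vertices in order of appearance, a round is specified by its start, its length and its end. Thus at most $(2q)^{3g}$ isomorphism types have a given $g$.

Consider a type with $v_R$ rows and $v_C$ columns. Each row has degree at least two, so $v_R\le\ell/2$. A copy in $G$ is specified by the images of the vertices and a draw for each edge, with distinct edges using distinct draws. Since $m\ge d$, the expected number of copies is at most
$$m^{v_R}d^{v_C}(k/d)^\ell=d^{1-g}(m/d)^{v_R}k^\ell\le d^{1-g}N^{\ell/2}.\tag{4}$$

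**Summation.** Multiplying (3) by (4) and summing over types gives
$$\mathbb E\|M\|_{(2q)}^{2q}\le d\,3^{4q}(2\sqrt N)^{2q}\sum_{g=0}^{2q}(2g+1)^{4q}\Big(\frac{(2q)^3}d\Big)^g.$$
Since $d>e^{q-1}$, we have $(2q)^3/d\le Ce^{-q/2}$. Each summand is then at most $C^{2q}\big((2g+1)^4e^{-g/2}\big)^q\le (C')^q$. There are $2q+1\le3^q$ summands and $d\le e^q$, which proves the lemma. ∎

### A.5 Denoising

We measure noise by the nonnegative convex function
$$\Phi_\lambda(W)=\sup_{\|\Delta\|_{\max}\le2}\Big\{\langle W,\Delta\rangle-\frac\lambda8\|\Delta\|_{\rm nuc}-\frac18\|\Delta\|_F^2\Big\}.$$
It has one useful property for each kind of noise:
$$\Phi_\lambda(W+W')\le\Phi_\lambda(W)+2\|W'\|_1,\tag{5}$$
$$\Phi_\lambda(W)\le2\|W\|_F^2,\tag{6}$$
$$\mathbb E\|W\|_{(p)}^p\le(\lambda/8)^p\text{ for some }p\ge2\quad\Longrightarrow\quad\mathbb E\Phi_\lambda(W)\le\lambda^2.\tag{7}$$
Property (5) is immediate. Dropping the constraint and using von Neumann's trace inequality gives $\Phi_\lambda(W)\le2\sum_i(\sigma_i(W)-\lambda/8)_+^2$. This implies (6). It also implies (7), because $(x-\tau)_+^2\le\tau^2(x/\tau)^p$ for $x\geq 0$ and $\tau>0$.

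**Lemma A.2.** *Let $A$ have rank at most $r$ and $\|A\|_{\max}\le1$. Let $W=\sum_tW_t$, where the $W_t$ are independent and centered, $\|W_t\|_1\le\beta$, and $\sum_t\mathbb E\langle W_t,\Delta\rangle^2\le\beta\|\Delta\|_F^2$ for all $\Delta$. Put*
$$\hat A=\mathcal P_{\lambda,1}(A+W),\qquad\mathcal E=\mathbb E\Phi_\lambda(W)+\min\{r\lambda^2,\lambda\|A\|_{\rm nuc}\}.$$
*Then $\mathbb E\|\hat A-A\|_F^2\lesssim\mathcal E$. Also, $\|\hat A-A\|_F^2\lesssim\mathcal E+\beta\delta$ with probability at least $1-e^{-\delta}$.*

*Proof.* **A deterministic bound.** Suppose that $\kappa\geq 0$ satisfies
$$\langle W,\Delta\rangle\le\kappa+\tfrac18\|\Delta\|_F^2+\lambda\|\Delta\|_{\rm nuc}\quad\text{whenever }\|\Delta\|_{\max}\le2.\tag{8}$$
Take $\Delta=\hat A-A$. Comparing the objective at $\hat A$ and at $A$, and then using (8), gives
$$\tfrac38\|\Delta\|_F^2\le\kappa+\lambda\big(\|\Delta\|_{\rm nuc}+\|A\|_{\rm nuc}-\|A+\Delta\|_{\rm nuc}\big).$$
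The bracket is at most $2\|A\|_{\rm nuc}$ by the triangle inequality.

For a second bound, let $\Delta''$ be the projection of $\Delta$, on both sides, onto the orthogonal complements of the column and row spaces of $A$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2r$ and $\|\Delta'\|_F\le\|\Delta\|_F$. Moreover, $\|A+\Delta''\|_{\rm nuc}=\|A\|_{\rm nuc}+\|\Delta''\|_{\rm nuc}$. So the bracket is also at most $2\|\Delta'\|_{\rm nuc}\le2\sqrt{2r}\|\Delta\|_F$. We conclude that
$$\|\hat A-A\|_F^2\lesssim\kappa+\min\{r\lambda^2,\lambda\|A\|_{\rm nuc}\}.$$
Condition (8) always holds with $\kappa=\Phi_\lambda(W)$, which proves the bound in expectation.

**The tail bound.** For $\rho>0$, let
$$\mathcal T=\{\Delta:\|\Delta\|_{\max}\le2,\ \|\Delta\|_F\le\rho,\ \lambda\|\Delta\|_{\rm nuc}\le\rho^2\},\qquad Z=\sup_{\Delta\in\mathcal T}\langle W,\Delta\rangle.$$
Then $Z\le\Phi_\lambda(W)+\rho^2/4$. By Talagrand's inequality, with probability at least $1-e^{-\delta}$,
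$$Z\le2\mathbb E\Phi_\lambda(W)+\rho^2/2+C(\rho\sqrt{\beta\delta}+\beta\delta).$$
The right side is at most $\rho^2$ if $\rho^2=C'(\mathbb E\Phi_\lambda(W)+\beta\delta)$ with $C'$ large.

Any $\Delta$ with $\|\Delta\|_{\max}\le2$ lies in $\mathcal T$ after division by $\max\{1,\|\Delta\|_F/\rho,\lambda\|\Delta\|_{\rm nuc}/\rho^2\}$. On the event $Z\le\rho^2$, it follows that
$$\langle W,\Delta\rangle\le\max\{\rho^2,\ \rho\|\Delta\|_F,\ \lambda\|\Delta\|_{\rm nuc}\}.$$
This gives (8) with $\kappa=2\rho^2$. ∎

### A.6 Proof of Theorem 2.1

By scaling, assume $\alpha=1$. Put $D=X-\hat X$, so that $\|D\|_{\max}\le2$.

**The pilot.** We claim that
$$\frac{\mathbb E\|D\|_F^2}{md}\lesssim\min\Big\{1,\frac rk\Big\},\qquad
\mathbb P\Big(\frac{\|D\|_F^2}{md}>C\min\Big\{1,\frac rk\Big\}+\frac{C\delta}m\Big)\le e^{-\delta}.\tag{9}$$
This is trivial for $k=2$. For $k\ge3$, let $W=\mathcal S_0(X)-X$, and let $W_t$ be the contribution of row $t$. Then $\|W_t\|_1\le2d$ and $\sum_t\mathbb E\langle W_t,\Delta\rangle^2\le(d/h)\|\Delta\|_F^2$. So Lemma A.2 applies with $\beta=2d$.

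By symmetrization, $\mathbb E\Phi_{\lambda_0}(W)\le\mathbb E\Phi_{\lambda_0}(2dF/h)$, where
$$F=\sum_t\sum_{a\in B_0}\varepsilon_{ta}X_{t,j(t,a)}e_te_{j(t,a)}^T.$$
Split $F=F_{\rm light}+F_{\rm heavy}$ using the graph with $B=B_0$. By (2), $\mathbb E\|F_{\rm heavy}\|_1\le mh/N$.

In $F_{\rm light}^TF_{\rm light}$, the terms pairing a draw with itself form a diagonal matrix with entries in $[0,4n]$. The other terms form a matrix of the kind in Lemma A.1. Since $\sqrt N\le n$ and $d\le e^q$,
$$\mathbb E\|F_{\rm light}\|_{(4q)}^{4q}\le2^{2q}\big(d(4n)^{2q}+(C\sqrt N)^{2q}\big)\le(C'\sqrt n)^{4q}.$$
We have $d\sqrt n/h\le5\sqrt{md/k}$, so (7) applies to $2dF_{\rm light}/h$ when $C_*$ is large. With (5), this gives
$$\mathbb E\Phi_{\lambda_0}(W)\le\lambda_0^2+4md/N\lesssim md/k.$$
Lemma A.2 and the trivial bound $\|D\|_F^2\le4md$ now prove (9).

**The second stage.** Condition on the draws in $B_0$, so that $D$ is fixed. Then $Y_b=X+Z_b$, where $Z_b=\mathcal S_b(D)-D$ for $b=1,2$ are independent and centered. Denote the rows of $X,Y_b,Z_b$ by $x_t,y_{bt},z_{bt}$. Now put
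$$W=\frac1mY_1^TY_2-\Theta^*=\sum_tW_t,\qquad W_t=\frac1m(y_{1t}y_{2t}^T-x_tx_t^T).$$
The $W_t$ are independent and centered. Since $\|y_{bt}\|_1\le3d$, we have $\|W_t\|_1\le10d^2/m$. Also,
$$\mathbb Ez_{bt}z_{bt}^T\preceq\frac dh\operatorname{diag}(D_{t1}^2,\dots,D_{td}^2).\tag{10}$$
Hence $\mathbb Ey_{bt}y_{bt}^T\preceq5dI$, and so $\mathbb E(y_{1t}^T\Delta y_{2t})^2\le25d^2\|\Delta\|_F^2$. Lemma A.2 therefore applies with $\beta=25d^2/m$.

Write $W=W_{\rm lin}+W_{\rm quad}$, with $W_{\rm lin}=(X^TZ_2+Z_1^TX)/m$ and $W_{\rm quad}=Z_1^TZ_2/m$. By convexity and (6),
$$\Phi_\lambda(W)\le4\|W_{\rm lin}\|_F^2+\tfrac12\Phi_\lambda(2W_{\rm quad}).$$

**The linear term.** By independence of the rows and (10),
$$\mathbb E\|X^TZ_b\|_F^2=\sum_t\|x_t\|^2\,\mathbb E\|z_{bt}\|^2\le\frac{d^2}h\|D\|_F^2,\qquad\text{so}\qquad
\mathbb E\|W_{\rm lin}\|_F^2\lesssim\frac{d^2}n\cdot\frac{\|D\|_F^2}{md}.$$

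**The quadratic term.** Symmetrizing one batch and then the other gives
$$\mathbb E\Phi_\lambda(2W_{\rm quad})\le\mathbb E\Phi_\lambda\Big(\frac{8d^2}{mh^2}F_1^TF_2\Big),\qquad F_b=\sum_t\sum_{a\in B_b}\varepsilon_{ta}D_{t,j(t,a)}e_te_{j(t,a)}^T.$$
Use the graph with $B=B_1\cup B_2$. The product $F_1^TF_2$ is a sum over $mh^2$ pairs of edges. Write it as $4M+M'$, where $M'$ collects the pairs containing a heavy edge. Then $M$ satisfies the hypotheses of Lemma A.1, and $\mathbb E\|M'\|_1\le8mh^2/N$ by (2).

Since $d^2\sqrt N/(mh^2)\le25d/\sqrt N$, property (7) applies to $32d^2M/(mh^2)$ when $C_*$ is large. With (5), we obtain
$$\mathbb E\Phi_\lambda(2W_{\rm quad})\le\lambda^2+128d^2/N\lesssim d^2/N.$$

**Conclusion.** The matrix $\Theta^*$ has rank at most $r$, entries bounded by one, and nuclear norm $\operatorname{tr}\Theta^*\le d$. The quantity $\mathcal E$ in Lemma A.2 thus satisfies
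$$\frac{\mathcal E}{d^2}\lesssim\min\Big\{\frac rN,\frac1{\sqrt N}\Big\}+\frac1n\cdot\frac{\|D\|_F^2}{md}.$$
Since $n\ge\sqrt N$, we have $n^{-1}\min\{1,r/k\}\le\min\{N^{-1/2},r/N\}$. Both claims follow from (9), by averaging over the pilot and by a union bound respectively. The final projection cannot increase the error, because $\Theta^*$ is positive semidefinite. ∎

### A.7 Bounded low-rank noise

Let $s\ge16$. Define a random vector in $\mathbb R^s$ by
$$w=\sum_{i\ge1}\frac{\eta_i}{i(i+1)}e_{J_i},\tag{11}$$
where the $\eta_i$ are uniform on $[-1,1]$, the $J_i$ are uniform on $[s]$, and all are independent. Always $\|w\|_1\le1$.

**Lemma A.3.** *If $\mathcal V\subseteq\mathbb R^s$ is a subspace of dimension at most $s/4$, then $\mathbb E\operatorname{dist}(w,\mathcal V)^{-4}\lesssim1$.*

*Proof.* The squared distance from $e_{J_i}$ to a fixed subspace of dimension at most $s/2$ lies in $[0,1]$ and has mean at least $1/2$. So the distance is at least $1/2$ with probability at least $1/3$.

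Scan $i=1,2,\dots$, and select $i$ whenever $e_{J_i}$ is at distance at least $1/2$ from the span of $\mathcal V$ and the vectors already selected. Stop at the fifth selected index, and call it $I$. Since $s/4+4\le s/2$, the index $I$ is stochastically dominated by a sum of five independent geometric variables with parameter $1/3$.

Condition on all the $J_i$ and on the unselected $\eta_i$. Project the five selected vectors onto $\mathcal V^\perp$, and let $P$ be the orthogonal projection onto the span of the results. Then $Pw$ is an affine image of a uniform point in $[-1,1]^5$. By Gram–Schmidt, the determinant of this map is at least $(2I(I+1))^{-5}$ in absolute value. So $Pw$ has density $O(I^{10})$.

The function $\|x\|^{-4}$ is integrable on the unit ball of $\mathbb R^5$, so the conditional mean of $\|Pw\|^{-4}$ is $O(I^{10})$. Finally, $\operatorname{dist}(w,\mathcal V)\ge\|Pw\|$ and $\mathbb EI^{10}\lesssim1$. ∎

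Let $f(x)=\prod_{i=1}^sf_0(x_i)$, where $f_0$ is the density proportional to $(1-x^2)_+^8$. Put $f_z=f(\cdot-z)$ and $g_z=(f_z+f_{-z})/2$. Write $\mathsf H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ for the Hellinger distance.

**Lemma A.4.** *For all $z,v\in\mathbb R^s$,*
$$\mathsf H(f_{z+v},f_{z-v})\lesssim\|v\|,\qquad\mathsf H(g_{z+v},g_{z-v})\lesssim\|v\|(\|z\|+\|v\|).$$

*Proof.* Put $\phi=f^{1/4}\in C^1$ and $\psi=f^{1/2}\in C^2$. Inside the cube, let $L_i=(\log f_0)'(x_i)$ and $L_i'=(\log f_0)''(x_i)$. Then
$$\partial_v\phi=\tfrac14\phi\langle v,L\rangle,\qquad\partial_v\psi=\tfrac12\psi\langle v,L\rangle,\qquad\partial_y\partial_v\psi=\psi\Big(\tfrac14\langle y,L\rangle\langle v,L\rangle+\tfrac12\sum_iy_iv_iL_i'\Big).$$
Under $f$, the $L_i$ are independent and centered with finite fourth moment, and the $L_i'$ have finite second moment. Therefore
$$\|\partial_v\phi\|_{L^4}\lesssim\|v\|,\qquad\|\partial_v\psi\|_{L^2}\lesssim\|v\|,\qquad\|\partial_y\partial_v\psi\|_{L^2}\lesssim\|y\|\|v\|.$$
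The middle inequality gives the first claim.

For the second, let $y=z+\tau v$ with $\tau\in[-1,1]$. Subscripts $\pm$ denote evaluation at $x\pm y$. We have
$$\partial_\tau g_y=\psi_+(\partial_v\psi_+-\partial_v\psi_-)+2\phi_-(\phi_++\phi_-)(\phi_+-\phi_-)\,\partial_v\phi_-.$$
Since $\psi_\pm=\phi_\pm^2\le\sqrt{2g_y}$, every $\eta>0$ satisfies
$$\big|\partial_\tau\sqrt{g_y+\eta}\big|\le|\partial_v\psi_+-\partial_v\psi_-|+4|\phi_+-\phi_-|\,|\partial_v\phi_-|.$$
The right side has $L^2$ norm at most
$$2\|\partial_y\partial_v\psi\|_{L^2}+8\|\partial_y\phi\|_{L^4}\|\partial_v\phi\|_{L^4}\lesssim\|y\|\|v\|.$$
Integrate over $\tau$ and let $\eta\to0$. ∎

### A.8 Proof of Theorem 2.3

The upper bounds follow from Theorem 2.1. For the lower bounds, scale so that $\alpha=4$. We will choose a small universal constant $c_1$, and then a large $C_0$.

**Parameters.** Let $s$ be the power of two with $r/4<s\le r/2$. We may assume $s\ge16$. Put $\nu=\lfloor d/(2s)\rfloor$, so that $d/4\le\nu s\le d/2$. Set
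$$(d',\gamma^2)=\begin{cases}(\lfloor d/2\rfloor,\ c_1s/N)&\text{in cases (a) and (b)},\\ (\lceil ds/(100k)\rceil,\ c_1/n)&\text{in case (c)}.\end{cases}$$
In cases (a) and (b) we have $k\le s/4$, and in case (c) we have $s\le8k$. In every case,
$$d'\le d/2,\qquad s\gamma^2\le1,\qquad\gamma^2\ge c_1/n\ge c_1C_0/m,\qquad d'\gamma^2/d\gtrsim c_1r/N.\tag{12}$$

**The prior.** Choose a random vector $u\in\mathbb R^s$ and an orthogonal matrix $O$ as follows.

- In case (b), $u$ is uniform on $\{\pm1\}^s$ and $O=I$.
- In cases (a) and (c), $u$ is uniform on $\{\pm\sqrt s\,e_l:l\in[s]\}$ and $\sqrt s\,O$ is a Hadamard matrix.

In both constructions, $\mathbb Euu^T=I$ and $Ou\in\{\pm1\}^s$.

Designate $\nu s$ columns as anchors, with $\nu$ of each type $l\in[s]$. Designate $d'$ other columns as targets, and set all remaining columns to zero. Each target $j$ receives a uniform $\sigma_j\in\{\pm1\}^s$ and a copy $w_j$ of (11). Each row $t$ receives a copy $u_t$ of $u$ and a vector $\xi_t$ with density $f$. All these variables are independent. Define
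$$X_{ti}=(Ou_t)_l\quad\text{for an anchor $i$ of type $l$},\qquad X_{tj}=\langle\xi_t,w_j\rangle+\gamma\langle u_t,\sigma_j\rangle\quad\text{for a target }j.$$

The rank of $X$ is at most $2s\le r$. Let $\mathcal G$ be the event $\|X\|_{\max}\le2$. It always holds in cases (a) and (c). In case (b), $s\gamma^2\le c_1/\log m$, so Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2m^{2-1/(2c_1)}\le1/8$.

**Each sign is hard to guess.** Fix a target $j$ and a coordinate $l$. We claim that every guess of $\sigma_{jl}$ is wrong with probability at least $1/4$.

Reveal the sets $S_t$, the vectors $w_i$ and all other coordinates of the $\sigma_i$. Given $\sigma_{jl}=\pm1$, the observed rows are independent, with laws $P_t^\pm$. These laws agree unless $j\in S_t$. Total variation is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products. It therefore suffices to show that
$$\Gamma:=n\,\mathbb E\big[\mathsf H^2(P_t^+,P_t^-)\mid j\in S_t\big]\le1/4.$$

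Drop the subscript $t$, and let $J$ be the set of targets in $S$. Suppose $|J|\le s/4$, which is automatic in cases (a) and (b). By Lemma A.3, the vectors $(w_i)_{i\in J}$ are almost surely linearly independent. Let $(z_i)_{i\in J}$ be the dual basis in their span. The norm $\|z_i\|$ is the reciprocal of the distance from $w_i$ to the span of the others, so $\mathbb E\|z_i\|^4\lesssim1$. The observed target entries are $\langle\zeta,w_i\rangle$ for $i\in J$, where
$$\zeta=\xi+\gamma\sum_{i\in J}\langle u,\sigma_i\rangle z_i.$$
Revealing $(u,\zeta)$ can only increase the Hellinger distance. By Lemma A.4 and $\mathbb Eu_l^2=1$,
$$\mathsf H^2(P^+,P^-)\lesssim\gamma^2\|z_j\|^2.\tag{13}$$

*Case (a).* Write $S=\{i,j\}$. Define $\tau\in\{\pm1\}^s$ to be $\sigma_i$ if $i$ is a target, the corresponding row of $\sqrt s\,O$ if $i$ is an anchor, and the all-ones vector otherwise. Put $y=\langle u,\tau\rangle/\sqrt s$ and $y'=\langle u,\sigma_j\rangle/\sqrt s$. These are signs, and $y$ is uniform and independent of $yy'$. The mean of $yy'$ is
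$$\omega+\frac{\tau_l\sigma_{jl}}s,\qquad\text{where }\ \omega=\frac1s\sum_{l'\ne l}\tau_{l'}\sigma_{jl'}.$$

Let $\Pi_\pm$ be the law of the observed row given $yy'=\pm1$. These laws do not depend on the sign vectors. Revealing $(y,\zeta)$ and applying Lemma A.4 gives $\mathsf H^2(\Pi_+,\Pi_-)\lesssim s\gamma^2\|z_j\|^2$. In terms of densities,
$$|P^+-P^-|=\frac{|\Pi_+-\Pi_-|}s,\qquad P^++P^-\ge(1-|\omega|)(\Pi_++\Pi_-).$$
The quantity $\int(p-p')^2/(p+p')$ lies between $\mathsf H^2(p,p')$ and $2\mathsf H^2(p,p')$. Hence
$$\mathsf H^2(P^+,P^-)\lesssim\frac{\gamma^2\|z_j\|^2}{s(1-|\omega|)}.$$
We have $|\omega|\le1-1/s$ and $\mathbb E\omega^2\le1/s$, so $\mathbb E(1-|\omega|)^{-1}\le2+s\,\mathbb P(|\omega|>1/2)\le6$. Given $S$, the variable $\omega$ is independent of $z_j$. Thus $\Gamma\lesssim n\gamma^2/s\le c_1$.

*Case (b).* Given $j\in S$, the set $S$ contains an anchor of type $l$ with probability at most $k\nu/d\le k/s$. In that event we use (13). Otherwise, reveal every coordinate of $u$ except $u_l$, which determines the observed anchors. Up to a known translation, $\zeta$ then has density $g_{z\pm v}$, where
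$$v=\gamma z_j,\qquad z=\gamma\sum_{i\in J\setminus\{j\}}\sigma_{il}z_i.$$
Apply Lemma A.4 and average over the signs $\sigma_{il}$. The mean squared Hellinger distance is at most $C\gamma^4\sum_{i\in J}\mathbb E\|z_j\|^2\|z_i\|^2\lesssim k\gamma^4$. Therefore
$$\Gamma\lesssim n(k\gamma^2/s+k\gamma^4)=c_1+c_1^2s^2/N\le2c_1.$$

*Case (c).* A union bound gives
$$\mathbb P(|J|>s/4\mid j\in S)\le\binom{k-1}{s/4}\Big(\frac{d'-1}{d-1}\Big)^{s/4}\le\Big(\frac{4e}{100}\Big)^{s/4}\le e^{-s/2}.$$
Use $\mathsf H^2\le2$ on this event and (13) otherwise. This gives
$$\Gamma\le Cn\gamma^2+2ne^{-s/2}\le Cc_1+2m^{1-C_0/8}.$$

In all three cases $\Gamma\le1/4$ for small $c_1$ and large $C_0$, which proves the claim.

**From signs to matrix error.** Let $\mathcal B$ be the set of pairs $(i,j)$ with $i$ an anchor and $j$ a target, so $|\mathcal B|=\nu sd'$. Suppose $i$ has type $l$. Given all the $\sigma_j$ and $w_j$, the entry $\Theta^*_{ij}$ has mean $\bar\Theta_{ij}=\gamma(O\sigma_j)_l$ and variance at most $(1+s\gamma^2)/m\le2/m$.

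Take any estimator $\hat\Theta$. For each target $j$, average $\hat\Theta_{ij}$ over the anchors of each type, and apply $O^T$ to obtain $\hat\theta_j\in\mathbb R^s$. By Jensen's inequality,
$$\sum_{\mathcal B}(\hat\Theta_{ij}-\bar\Theta_{ij})^2\ge\nu\sum_j\|\hat\theta_j-\gamma\sigma_j\|^2\ge\nu\gamma^2\,\#\{(j,l):\operatorname{sign}\hat\theta_{jl}\ne\sigma_{jl}\}.$$
For each $(j,l)$, the probability that the sign is wrong and $\mathcal G$ holds is at least $1/4-1/8$. Using $(x-y)^2\ge x^2/2-y^2$, we get
$$d^2\,\mathfrak M\ge\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat\Theta-\Theta^*\|_F^2\big]\ge\nu sd'\Big(\frac{\gamma^2}{16}-\frac2m\Big),$$
where the middle term is minimized over estimators. If $C_0\ge64/c_1$, then (12) shows that the right side is at least $dd'\gamma^2/128\gtrsim d^2r/N$. This proves the first assertion.

**The full rate for $k=2$.** Here $N=4m/d$. If $N\ge C_0^2$, apply case (a) with rank $\min\{r,\lfloor\sqrt N\rfloor\}$. Since $\mathfrak M$ is nondecreasing in $r$, we obtain $\mathfrak M\gtrsim\min\{r/N,N^{-1/2}\}$.

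If $N<C_0^2$, let every row of $X$ equal one uniformly random vector $v\in\{\pm1\}^d$. Column $i$ is never observed with probability $(1-2/d)^m\ge e^{-N}\ge e^{-C_0^2}$. On that event, each entry $\Theta^*_{ij}=v_iv_j$ with $j\ne i$ is a uniform sign given the data. Hence $\mathfrak M\gtrsim1$, which completes the proof. ∎
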